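\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\pow}{\mathit{pow}}
\newcommand{\LQS}{\mathit{LQS}}
\newcommand{\flqsr}{\ensuremath{4LQS^R}}
\newcommand{\dl}{\ensuremath{\mathcal{DL}^4_{\mathbf D}}}
\newcommand{\enum}{\{\cdots\}}
\newcommand{\Op}{\mathcal O}
\newcommand{\Emb}{\mathrm{Emb}}
\newcommand{\supp}{\mathrm{supp}}

\title{Universal quantification at every level of stratified set theory:
a dichotomy via a Ramsey theorem for iterated powersets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the Bernays--Sch\"onfinkel--Ramsey class of stratified set theory.
Its formulae use membership, equality, inclusion, and free relation variables,
and they quantify universally over individuals, sets, sets of sets, and so on.

We determine which combinations of eight classical operators can be added to
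this class: binary union, intersection and difference, finite enumeration,
powerset, Cartesian product, and general union and intersection.
Satisfiability is decidable exactly when the operators are all Boolean, or are
all among binary intersection and finite enumeration. The boundary is the same
for arbitrary, finite, and infinite domains. In the decidable cases the spectrum
of a formula is computable, and is either finite or contains all sufficiently
large finite cardinals and all infinite ones. This extends Ramsey's theorem on
universal first-order sentences to all finite types. The main tool is a new
partition theorem for iterated powersets. As an application, we decide
consistency for an extension of the description logic \dl\ with rules and
metamodelling, over countable datatypes whose facet combinations have computable
cardinalities.
\end{abstract}

\section{Introduction}

The central question of Computable Set Theory is which combinations of set
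operators and quantifiers have a decidable satisfiability problem \cite{COP}.
In the one-sorted setting, positive answers include the
Bernays--Sch\"onfinkel--Ramsey class over membership \cite{OP} and, recently,
unquantified Boolean set theory with Cartesian product \cite{CU}.

Knowledge representation calls for \emph{stratified} languages, in which
individuals, sets, and collections of sets have different sorts. Cantone and
Nicolosi-Asmundo proved decidable a four-sorted fragment with restricted
quantification, \flqsr\ \cite{CN13}, and a three-sorted one with finite
enumerations \cite{CN16}. Cantone, Longo, Nicolosi-Asmundo, and Santamaria
\cite{CLNS} translated the description logic \dl\ and SWRL rules into \flqsr,
and proposed to add concepts of concepts and relations between concepts.

Two obstacles stand in the way of this programme. First, rules about concepts
need relations on higher sorts and operators applied to quantified sets.
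Second, the procedures above rest on small models, whereas a datatype is a fixed
and often infinite set. For instance, the axiom $d\equiv\{e_d\}$ is inconsistent
when $d$ is infinite, which a translation that ignores the size of $d$ cannot
detect. For universal first-order sentences, satisfiability over an infinite
domain is the problem for which Ramsey proved his partition theorem
\cite{Ramsey}.

In this paper we treat both issues, for any number of sorts. For each set $\Op$
of operators among
\begin{equation}\label{ops}
\cup,\quad\cap,\quad\setminus,\quad\enum,\quad\pow,\quad\times,\quad
\textstyle\bigcup,\quad\bigcap,
\end{equation}
we consider the language $\LQS(\Op)$ of universally quantified stratified
formulae with $\in$, $=$, $\subseteq$, free set and relation variables, and the
operators in $\Op$. We show that there are exactly two maximal decidable cases,
$\{\cup,\cap,\setminus\}$ and $\{\cap,\enum\}$. In both, one can also decide
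whether given sets of individuals can be infinite, and compute the set of all
sizes of domains in which a formula is satisfiable.

The difficult part concerns infinite domains. Each instance of the
Graham--Rothschild theorem \cite{GR} says that a certain formula of
$\LQS(\cup,\cap,\setminus)$ has no large models, and it uses only one level of
sets. With several levels, a set is at once an element of one Boolean algebra
and a coordinate of the next, so the levels cannot be made homogeneous
independently. Theorem~\ref{thm:ramsey} makes them homogeneous together.

The closest earlier result on infinite stratified models that we know is due to
Dawar, Forster, and McKenzie \cite{DFM}. They prove that simple type theory with
infinity decides the $\exists^*\forall^*$ sentences whose universal variables
have all the same sort or pairwise distinct sorts. Their language has neither
operators nor relation variables. Deciding satisfiability by means of
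homogeneous models is Ramsey's method; see \cite{BPT,Voigt} for later uses. On
the combinatorial side, the Boolean case of Theorem~\ref{thm:ramsey} with one
level of sets is a variant of Solecki's self-dual Ramsey theorem \cite{Solecki},
and single semilattices were treated by Soki\'c \cite{Sokic}. Our induction
borrows the scheme of the partite construction of Ne\v{s}et\v{r}il and R\"odl
\cite{NR}.

Section~\ref{prelim} defines the languages and recalls the results we use.
Section~\ref{towers} proves the partition theorem. Section~\ref{main} proves the
dichotomy and applies it to ontologies, and Section~\ref{concl} lists some open
questions.

\section{Preliminaries}\label{prelim}

We work in ZFC and write $[N]$ for $\{1,\dots,N\}$. The \emph{Venn regions} of a
finite family of subsets of $S$ are the classes of points of $S$ that belong to
the same members of the family.

\subsection{The set-theoretic fragments $\LQS(\Op)$}

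For a nonempty set $D$, the \emph{domain}, put $V_0=D$ and $V_{j+1}=\pow(V_j)$.
Variables of sort $j$ range over the whole of $V_j$. A \emph{relation variable}
of type $(j_1,\dots,j_r)$ denotes an arbitrary relation between
$V_{j_1},\dots,V_{j_r}$, and is never quantified.

Terms are built from variables with the operators in $\Op$. If the arguments
have sort $j$, then:
\begin{itemize}
\item[-] $s\cup t$, $s\cap t$, $s\setminus t$ have sort $j$, for $j\ge1$;
\item[-] the enumeration $\{t_1,\dots,t_l\}$, with $l\ge1$, has sort $j+1$;
\item[-] $\pow(t)$ has sort $j+1$ and $s\times t$ has sort $j+2$, for $j\ge1$,
where $s\times t$ consists of Kuratowski pairs $\{\{x\},\{x,y\}\}$;
\item[-] $\bigcup t$ and $\bigcap t$ have sort $j-1$, for $j\ge2$, where
$\bigcap\emptyset=V_{j-2}$.
\end{itemize}
The atomic formulae are the well-sorted expressions $s=t$, $s\subseteq t$,
$s\in t$, and $\langle t_1,\dots,t_r\rangle\in R$, with $R$ a relation variable.
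A \emph{purely universal formula} has the form
$(\forall z_1)\dots(\forall z_m)\psi$, where $m\ge0$, the $z_i$ have arbitrary
sorts, and $\psi$ is quantifier-free. The formulae of $\LQS(\Op)$ are the
propositional combinations of purely universal formulae.

A \emph{model} of $\varphi$ is a domain together with values of the free
variables that make $\varphi$ true. The \emph{spectrum} of $\varphi$ is the class
of the cardinalities of the domains of its models. Negated universal quantifiers
can be replaced by fresh free variables, and the other quantifiers can be moved
to the front. So we shall assume that input formulae are purely universal.

Since Kuratowski pairs are terms of $\LQS(\enum)$, that language also allows
quantification over binary relations coded as sets. It expresses the formulae of
the language $4LQS$ of \cite{CN13} in which no quantifier occurs negatively
inside another one. It does not contain all of \flqsr, which allows some such
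occurrences.

\subsection{Partition theorems}

Let $\tau:F\to\Sigma$ be a surjection, with $F$ well-ordered. It \emph{induces}
an order on $\Sigma$, in which $s<s'$ when
$\min\tau^{-1}(s)<\min\tau^{-1}(s')$. If $\Sigma$ is already ordered in this way,
$\tau$ is \emph{rigid}. Inducing along a composite is the same as inducing in two
steps. Besides the finite Ramsey theorem, we use the following results.

\smallskip\noindent
\textbf{Graham--Rothschild} \cite{GR}. For finite linear orders $\Sigma,\Lambda$
with $1\le|\Sigma|\le|\Lambda|$ and every $q$, there is a finite linear order $F$
with this property. For each $q$-colouring of the rigid surjections $F\to\Sigma$
there is a rigid $\theta:F\to\Lambda$ such that all the maps $\tau\theta$, with
$\tau:\Lambda\to\Sigma$ rigid, have the same colour.

\smallskip\noindent
\textbf{Hales--Jewett} \cite{HJ}. For a finite nonempty set $\Omega$ and every
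$q$, there is $N$ with this property. For each $q$-colouring of $\Omega^N$ there
are maps $w_1,\dots,w_N:\Omega\to\Omega$, each a constant or the identity and at
least one the identity, such that the colour of
$(w_1(\lambda),\dots,w_N(\lambda))$ does not depend on $\lambda$.

\smallskip\noindent
\textbf{Compact semigroups} \cite[Chapters 1, 2, 4]{HS}. A compact Hausdorff
right topological semigroup $X$ has an idempotent that is minimal for the order
$e\le f\Leftrightarrow ef=fe=e$. For each such idempotent $p$, the set $pXp$ is a
group. If left multiplication by each element of $A\subseteq X$ is continuous,
then $\overline A\,\overline B\subseteq\overline{AB}$ for all $B\subseteq X$. For
a discrete semigroup $L$, the Stone--\v{C}ech compactification $\beta L$ is such
a semigroup, and left multiplication by elements of $L$ is continuous.

\section{A Ramsey theorem for iterated powersets}\label{towers}

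Fix an integer $k\ge1$ and one of two \emph{modes}. The \emph{Boolean mode}
serves the operators $\cup,\cap,\setminus$. The \emph{meet mode} serves $\cap$
and enumerations of length at most $k$.

\subsection{Towers and their embeddings}

Towers generalize the hierarchy $V_0,\dots,V_n$ in two ways. Their sets may
contain anonymous points, and are divided into slices. The slices will stand for
the large Venn regions of the free variables of a formula.

A \emph{shape} of height $n\ge1$ consists of finite sets $K_0,\dots,K_n$ of
\emph{constants} and finite nonempty sets $I_0,\dots,I_{n-1}$, with
$K_{j+1}\subseteq\pow(K_j\sqcup I_j)$. We fix a shape for the rest of this
section.

A \emph{tower} $T$ is given by a \emph{base} $Z$ with $|Z|>k$ and by
\emph{layers} $S_j=S_j^T$, for $j<n$, such that
\[
T_0=K_0\sqcup(I_0\times Z),\qquad S_j\supseteq T_j,\qquad
T_{j+1}=\pow(P_j),
\]
where $P_j=K_j\sqcup(I_j\times S_j)$. The \emph{elements} of $T$ are those of
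$T_0,\dots,T_n$. The points of $S_j\setminus T_j$ are \emph{anonymous}, and $T$
is \emph{pure} if it has no anonymous points. An element $X\in T_{j+1}$ is
determined by $X\cap K_j$ and by its \emph{slices} $\{p:(i,p)\in X\}$, for
$i\in I_j$. We identify $c\in K_{j+1}$ with the element
$(c\cap K_j)\cup((c\cap I_j)\times S_j)$ of $T_{j+1}$. Truncations
$T_0,\dots,T_j$ are called towers of height $j$.

A subset of $S_j$ is \emph{small} if it consists of at most $k$ elements of
$T_j$. The \emph{letters} of $S_j$ are its singletons in the Boolean mode, and
its subsets that are not small in the meet mode. In both modes letters exist,
and the singleton of an anonymous point is a letter. In the meet mode every
superset of a letter is a letter.

\begin{definition}
Let $A$ and $B$ be towers, with $A$ finite. An \emph{embedding} $f:A\to B$
consists of an injection between the bases and of maps
$h=h^f_j:\pow(S_j^A)\to\pow(S_j^B)$. It acts on $A_0$ through the base, fixing
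$K_0$. It acts on $X\in A_{j+1}$ by keeping $X\cap K_j$ and applying $h$ to each
slice. We require the following in each layer.
\begin{enumerate}
\item[(E1)] The map $h$ preserves $\emptyset$, the full set, and $\cap$. For
$x\in A_j$, we have $f(x)\in h(Y)$ iff $x\in Y$.
\item[(E2)] In the Boolean mode, $h$ preserves complements. In the meet mode,
$h(Y)=f[Y]$ for small $Y$.
\item[(E3)] Each letter of $S_j^A$ equals $f^*(w)$ for some letter $w$ of
$S_j^B$, where $f^*(w)$ denotes the least $Y$ with $w\subseteq h(Y)$.
\end{enumerate}
\end{definition}

Put $W_f(p)=f^*(\{p\})$. These sets are nonempty, and
\begin{equation}\label{dual}
h(Y)=\{p:W_f(p)\subseteq Y\},\qquad f^*(w)=\bigcup_{p\in w}W_f(p).
\end{equation}

\begin{lemma}\label{lem:points}
(a) An embedding $f$ is injective on elements, fixes constants, and has
injective maps $h^f_j$. The map $f^*$ sends letters to letters. Moreover,
\begin{equation}\label{cond}
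W_f(f(x))=\{x\}\ \text{ for }x\in A_j,\qquad
W_f(p)\text{ is a letter for }p\notin f[A_j].
\end{equation}
(b) Suppose that $f$ is given up to height $j$. Every map $W_f$ satisfying
(\ref{cond}) defines by (\ref{dual}) a map $h$ satisfying (E1) and (E2).
Condition (E3) follows if $S^A_j=A_j$, or if each letter is the value of $W_f$ at
an anonymous point.
\end{lemma}
\begin{proof}
(a) The first part of (\ref{cond}) restates (E1). In the Boolean mode the sets
$h(\{s\})$ partition $S_j^B$, so each $W_f(p)$ is a singleton. In the meet mode,
if $f^*(w)$ is small then $w\subseteq f[f^*(w)]$, so $w$ is a small subset of
$f[A_j]$. This proves the claims about letters.

For each $s\in S_j^A$ some point $p$ has $W_f(p)=\{s\}$. This follows from (E1)
if $s\in A_j$, and from (E3) otherwise. Hence $h$ is injective, and so is $f$.
Constants are fixed because $h$ preserves the empty and the full set.

(b) Conditions (E1) and (E2) follow from (\ref{dual}), since letters are
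singletons in the Boolean mode and are not contained in small sets in the meet
mode. If $S_j^A=A_j$ and $Y$ is a letter, then $f[Y]$ is a letter and
$f^*(f[Y])=Y$. In the other case, use singletons of anonymous points.\qed
\end{proof}

Embeddings compose, and $(gf)^*=f^*g^*$. An \emph{ordered tower} has a
well-order on its base and one on the letters of each layer. An embedding is
\emph{ordered} if it is increasing on the base and each $f^*$ is rigid on
letters. We write $\Emb(A,B)$ for the set of ordered embeddings. Any embedding
into an ordered tower is ordered for exactly one ordering of its source, the
\emph{induced} one.

\begin{theorem}\label{thm:ramsey}
In either mode, for all finite ordered towers $A,B$ and every $q$, there is a
finite ordered tower $C$ with the following property. For each $q$-colouring of
$\Emb(A,C)$ there is $g\in\Emb(B,C)$ such that all the embeddings $gf$, with
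$f\in\Emb(A,B)$, have the same colour.
\end{theorem}

The colour of $f$ may depend on the letters $W_f(x)$ at elements $x$ outside the
image of $f$. We shall remove this dependence by making many copies of each such
$x$ and tying the letters of some copies to that of $x$. The next two lemmas
prepare this step.

\subsection{Lines and independent copies}

In the meet mode two points cannot always carry the same letter, because
singletons must be preserved. We therefore need a version of the Hales--Jewett
theorem in which the variable occurs unchanged in just one coordinate. Its proof
starts from the idempotent method of Furstenberg and Katznelson \cite{FK}.

\begin{lemma}\label{lem:line}
For a finite nonempty semilattice $(\Omega,\vee)$ and every $q$, there is $N$
with the following property. For each $q$-colouring of $\Omega^N$ there are maps
$w_1,\dots,w_N:\Omega\to\Omega$ and an index $l_0$ such that:
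\begin{itemize}
\item[-] $w_{l_0}$ is the identity;
\item[-] every other $w_l$ is a constant or a translation
$\lambda\mapsto\lambda\vee\omega$;
\item[-] the colour of $(w_1(\lambda),\dots,w_N(\lambda))$ does not depend on
$\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $L$ be the semigroup of nonempty words over $\Omega$. A sequence of maps
$w_1,\dots,w_N$ determines the element
$(w_1(\lambda)\cdots w_N(\lambda))_{\lambda\in\Omega}$ of $(\beta L)^\Omega$. Let
$Y_0$ be the subsemigroup determined by the nonempty sequences of constants and
translations, and let $Y$ be its closure, a compact semigroup. Let
$\xi=(\lambda)_{\lambda\in\Omega}$ be the element determined by the identity map.

Take a minimal idempotent $p$ of $\beta L$, and put $\Gamma=p(\beta L)p$ and
$\bar p=(p)_{\lambda\in\Omega}$. The element $\bar p$ is a limit of constant
tuples, so it lies in $Y$. It is minimal in $Y$, since an idempotent below it
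lies in the group $\Gamma^\Omega$. Thus $\bar pY\bar p$ is a subgroup of
$\Gamma^\Omega$. We claim that it contains $g=\bar p\xi\bar p$.

For $\gamma\in\Gamma^\Omega$ put
$\gamma^\omega(\lambda)=\gamma(\lambda\vee\omega)$. Each $g^\omega$ lies in
$\bar pY\bar p$. Let $\Delta$ be the subgroup generated by these elements. The
endomorphism $\gamma\mapsto\gamma^\omega$ sends $g^{\omega'}$ to
$g^{\omega\vee\omega'}$, so it maps $g\Delta$ into $\Delta$. Enumerate $\Omega$
as $\omega_1,\dots,\omega_r$, and define
\[
g_0=g,\qquad g_i=g_{i-1}\,(g_{i-1}^{\omega_i})^{-1}\in g\Delta .
\]
Then $g_i(\lambda)=p$ whenever $\lambda\ge\omega_l$ for some $l\le i$. For $l=i$
this holds because $\lambda\vee\omega_i=\lambda$. For $l<i$ both factors have
value $p$, by induction. Hence $g_r=\bar p$, so $g\in\Delta$, proving the claim.

It follows that
$\bar p=\bar p\,\xi\,(\bar pg^{-1})\in Y\xi Y\subseteq\overline{Y_0\xi Y_0}$.
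Given a $q$-colouring of $L$, take the colour class that belongs to the
ultrafilter $p$. It determines a neighbourhood of $\bar p$, so some element of
$Y_0\xi Y_0$ has all its coordinates in this class. If every $N$ admitted a
colouring of $\Omega^N$ violating the lemma, the union of these colourings would
contradict this conclusion.\qed
\end{proof}

\begin{lemma}\label{lem:spread}
Let $e_1,\dots,e_m:A\to G$ be embeddings into a finite ordered tower, and let
$N_1,\dots,N_m\ge1$. For an element $x$ of $G$, let $\supp(x)$ be the set of $t$
such that $x$ is not in the image of $e_t$. There are a finite ordered tower $H$
and $f_\nu\in\Emb(G,H)$, for $\nu\in[N_1]\times\dots\times[N_m]$, such that:
\begin{itemize}
\item[(i)] $f_\nu e_t=f_{\nu'}e_t$ whenever $\nu$ and $\nu'$ differ only at $t$;
\item[(ii)] $f_\nu(x)=f_{\nu'}(x')$ iff $x=x'$ and $\nu,\nu'$ agree on
$\supp(x)$.
\end{itemize}
\end{lemma}
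\begin{proof}
Define supports of base points in the same way. The base of $H$ consists of the
pairs $(z,\nu|_{\supp(z)})$, ordered first by $z$, and $f_\nu$ sends $z$ to this
pair. This settles height $0$.

Suppose the construction is done up to height $j$. For $Y\subseteq S_j^G$, let
$c_t(Y)=h_j^{e_t}(e_t^*(Y))$. This is the least superset of $Y$ in the image of
$h_j^{e_t}$, and $e_t^*(c_t(Y))=e_t^*(Y)$. Call a function
$\nu\mapsto p(\nu)\subseteq S_j^G$ \emph{coherent} if
$e_t^*(p(\nu))=e_t^*(p(\nu'))$ whenever $\nu,\nu'$ differ only at $t$. We define
the layer $S_j^H$ and the maps $W_\nu=W_{f_\nu}$ as follows.
\begin{itemize}
\item[-] The anonymous points are the coherent functions $p$ whose values are
letters, and $W_\nu(p)=p(\nu)$.
\item[-] For $p=f_\mu(x)\in H_j$, put $W_\nu(p)=\{x\}$ in the Boolean mode, and
\[
W_\nu(p)=\{x\}\cup\bigcup\{c_t(\{x\}):t\in\supp(x),\ \mu_t\ne\nu_t\}
\]
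in the meet mode. This is well defined by (ii).
\item[-] On the rest of $H_j$, all $W_\nu$ have one fixed letter as value.
\end{itemize}
In the meet mode, $c_t(\{x\})$ is a letter when $t\in\supp(x)$. Indeed
$e_t^*(\{x\})$ is a letter by (\ref{cond}), so by (E3) it equals $e_t^*(w)$ for a
letter $w$, and $w\subseteq c_t(\{x\})$. Thus (\ref{cond}) holds for $W_\nu$ in
both modes.

Order the letters of $S_j^H$ starting with the singletons of the constant
functions, in the order of their values. By Lemma~\ref{lem:points}, each $f_\nu$
is an ordered embedding. For every point $p$ the function $\nu\mapsto W_\nu(p)$
is coherent, which gives (i). The `if' part of (ii) follows from (i) by changing
one coordinate at a time.

For the converse we argue slice by slice. Write $h_\nu=h_j^{f_\nu}$, and assume
$h_\nu(Y)=h_{\nu'}(Y')$. We must show that $Y=Y'$, and that $\nu_t=\nu'_t$
whenever $c_t(Y)\ne Y$.

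In the meet mode, $Y$ is small iff $h_\nu(Y)$ has no anonymous point. If $Y$ is
small, then so is $Y'$, and $f_\nu[Y]=f_{\nu'}[Y']$. Also, $c_t(Y)\neq Y$ implies
$t\in\supp(x)$ for some $x\in Y$. So both claims follow from (ii) at height $j$.

In all other cases, the constant functions show that $Y$ and $Y'$ contain the
same letters, and so $Y=Y'$. If $c_t(Y)\ne Y$, there are letters $w\subseteq Y$
and $w'\not\subseteq Y$ with $e_t^*(w)=e_t^*(w')$. In the meet mode take $Y$ and
$c_t(Y)$. In the Boolean mode take two singletons in a block $h_j^{e_t}(\{s\})$
that $Y$ splits. Let $p(\mu)$ be $w$ if $\mu_t=\nu_t$, and $w'$ otherwise. Then
$p$ is coherent and lies in $h_\nu(Y)=h_{\nu'}(Y)$, which forces
$\nu'_t=\nu_t$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ramsey}}

We use induction on the height. At height $0$ the statement is the finite Ramsey
theorem. Let $A,B$ have height $j+1$. We may assume $\Emb(A,B)\ne\emptyset$. A
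superscript $-$ denotes truncation to height $j$. Let $\Sigma$ and $\Lambda$ be
the ordered sets of letters of $S_j^A$ and $S_j^B$.

Choose $F$ by the Graham--Rothschild theorem for $\Sigma,\Lambda,q$, and let
$\mathcal R$ be the set of rigid surjections $F\to\Sigma$. Choose $G$ by the
induction hypothesis for $A^-$, $B^-$, and $q^{|\mathcal R|}$ colours.

For a finite ordered tower $X$ of height $j$, let $X^+$ be its extension by the
layer $X_j\sqcup F$. Its letters are ordered starting with the singletons of
$F$, in the order of $F$. Let $e\in\Emb(A^-,X)$, $\tau\in\mathcal R$, and
$\rho:X_j\setminus e[A_j]\to\Sigma$. By Lemma~\ref{lem:points} there is an
ordered embedding $[e,\tau,\rho]:A\to X^+$ that extends $e$ and whose last map
$W$ extends $\tau$ and $\rho$. We use the same notation for $B$.

\medskip\noindent
\textbf{Claim.} \emph{There is a finite ordered tower $H$ of height $j$ such
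that, for each $q$-colouring $\chi$ of $\Emb(A,H^+)$, some embedding
$u:G^+\to H^+$ has these properties: $u^-$ is ordered, $W_u(p)=\{p\}$ for
$p\in F$, and $\chi(u\circ[e,\tau,\rho])$ does not depend on $\rho$.}

\medskip
The first two properties ensure that $u\circ[e,\tau,\rho]$ is ordered. Assume the
Claim, and call this colour $\chi'(e,\tau)$. By the choice of $G$, there is
$g\in\Emb(B^-,G)$ such that the function $\tau\mapsto\chi'(ge,\tau)$ is the same
for all $e\in\Emb(A^-,B^-)$. Apply the choice of $F$ to this function to obtain
$\theta:F\to\Lambda$. For any $\rho_0$, the embedding
$u\circ[g,\theta,\rho_0]:B\to H^+$ is ordered. For $f\in\Emb(A,B)$ we have
\[
[g,\theta,\rho_0]\circ f=[gf^-,f^*\theta,\rho]\quad\text{for some }\rho .
\]
So the colour of $u\circ[g,\theta,\rho_0]\circ f$ is $\chi'(gf^-,f^*\theta)$,
which does not depend on $f$. Hence $C=H^+$ is as required. It remains to prove
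the Claim.

\paragraph{Construction of $H$.}
List $\Emb(A^-,G)\times\mathcal R$ as $(e_1,\tau_1),\dots,(e_m,\tau_m)$, and
define supports as in Lemma~\ref{lem:spread}. We choose $N_1,\dots,N_m$ in this
order. Put
\[
\Pi_t=\Bigl\{(x,\mu):x\in G_j,\ \mu\in\prod_{r\le t,\ r\in\supp(x)}[N_r]\Bigr\},
\]
and identify $\Pi_0$ with $G_j$. Write $\Pi_{t-1}=Q_t\sqcup U_t$, where $Q_t$
consists of the pairs with $x\in e_t[A_j]$. Then
$\Pi_t=Q_t\sqcup(U_t\times[N_t])$.

A \emph{context} at $t$ consists of
$(\nu_1,\dots,\nu_{t-1})\in[N_1]\times\dots\times[N_{t-1}]$ and a map
$v:Q_t\to\pow(S_j^A)$. Neither the number $M_t$ of contexts nor the set
$\Omega_t=\Sigma^{U_t}$ depends on $N_t,\dots,N_m$. Choose $N_t$ for $\Omega_t$
and $(q+1)^{M_t}$ colours, by the Hales--Jewett theorem in the Boolean mode and
by Lemma~\ref{lem:line} in the meet mode. In the latter case $\vee$ is
coordinatewise union.

Take $H$ and the $f_\nu$ from Lemma~\ref{lem:spread}. By (ii), we may identify
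$\Pi_m$ with the set of elements $f_\nu(x)$ of $H_j$. Fix $p_0\in F$.

\paragraph{Construction of $u$.}
Given $\chi$, we choose, for $t=m,m-1,\dots,1$, an index $\nu_t\in[N_t]$ and a
\emph{substitution} $s_t$. The latter maps each point of $\Pi_t\sqcup F$ to a
nonempty subset of $\Pi_{t-1}\sqcup F$, and acts on sets by taking unions.

Suppose these are chosen above $t$. A context at $t$ and a word
$z\in\Omega_t^{N_t}$ assign values to the points of $\Pi_t\sqcup F$: use $v$ on
$Q_t$, use $z_l(y)$ at $(y,l)\in U_t\times[N_t]$, and use $\tau_t$ on $F$. For
$p\in\Pi_m\sqcup F$, let $W(p)$ be the union of the values of the points in
$s_{t+1}\cdots s_m(\{p\})$. On $H_j\setminus\Pi_m$, put $W(p)=\tau_t(p_0)$.

By (i), the context and the earlier choices determine $f_\nu e_t$, whatever
$\nu_t$ will be. If $f_\nu e_t$ and $W$ define an ordered embedding $A\to H^+$,
record its $\chi$-colour. Otherwise record an extra colour. Letting the context
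vary, we obtain a $(q+1)^{M_t}$-colouring of the words $z$.

Take maps $w_1,\dots,w_{N_t}$ for this colouring. Let $\nu_t$ be an index of the
identity; in the meet mode take $\nu_t=l_0$. Put $s_t(p)=\{p\}$ for
$p\in Q_t\sqcup F$, and
\[
s_t(y,l)=\begin{cases}
\{y\}&\text{if $w_l$ is the identity},\\
\{p\}&\text{if $w_l$ is the constant $\omega$},\\
\{y,p\}&\text{if $w_l$ is the translation by $\omega$}.
\end{cases}
\]
Here $p\in F$ is chosen with $\tau_t(p)=\omega(y)$. In the meet mode the first
case is used only for $l=\nu_t$. In the Boolean mode the third case does not
occur.

When all choices are made, put $u^-=f_\nu$. Put
$W_u(p)=s_1\cdots s_m(\{p\})$ on $\Pi_m\sqcup F$, and $W_u(p)=\{p_0\}$ elsewhere.
Then $W_u(f_\nu(x))=\{x\}$, and $W_u(p)=\{p\}$ on $F$. In the Boolean mode all
values of $W_u$ are singletons. In the meet mode, consider a point
$(x,\mu)\ne f_\nu(x)$ of $\Pi_m$ and the largest $t$ with $\mu_t\ne\nu_t$. The
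substitution $s_t$ introduces a point of $F$, which the remaining substitutions
keep. Hence (\ref{cond}) holds in both modes. Condition (E3) holds because each
letter of $G_j\sqcup F$ is the image under $u^*$ of its copy in
$f_\nu[G_j]\sqcup F$. So $u$ is an embedding.

\paragraph{Independence of $\rho$.}
Fix $t$, and let $f=[e_t,\tau_t,\rho]$. Give each $y=(x,\mu)\in\Pi_{t-1}$ the
value $f^*(s_1\cdots s_{t-1}(\{y\}))$. The set $s_1\cdots s_{t-1}(\{y\})$ is a
nonempty subset of $\{x\}\cup F$, and a singleton in the Boolean mode. Therefore
the values on $Q_t$ form a map $v$ that does not depend on $\rho$, and the values
on $U_t$ form some $\lambda\in\Omega_t$.

By the definition of $s_t$, the embedding $uf$ is the one determined by the
context $(\nu_1,\dots,\nu_{t-1},v)$ and the word
$(w_1(\lambda),\dots,w_{N_t}(\lambda))$. Its colour does not depend on
$\lambda$, and hence not on $\rho$. This proves the Claim and the theorem.\qed

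\section{The decision problem for $\LQS(\Op)$}\label{main}

We can now state and prove the classification.

\begin{theorem}\label{thm:dich}
Let $\Op$ be a subset of the operators (\ref{ops}). If
$\Op\subseteq\{\cup,\cap,\setminus\}$ or $\Op\subseteq\{\cap,\enum\}$, then
satisfiability, satisfiability over a finite domain, and satisfiability over an
infinite domain are decidable for $\LQS(\Op)$. Otherwise all three problems are
undecidable, already for formulae with sorts $0,1,2,3$ only and no enumerations
other than singletons.
\end{theorem}

The positive half is contained in the following statement.

\begin{theorem}\label{thm:spec}
Let $\varphi$ belong to $\LQS(\cup,\cap,\setminus)$ or to $\LQS(\cap,\enum)$.
\begin{itemize}
\item[(a)] Given variables $X_1,\dots,X_s$ of sort $1$, with $s\ge1$, it is
decidable whether $\varphi$ has a model in which all of them are infinite. If so,
for every infinite cardinal $\kappa$ there is a model in which they and the
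domain have size $\kappa$.
\item[(b)] The spectrum of $\varphi$ either is a finite set of integers, or
consists of all nonzero cardinals except finitely many integers. The alternative
that holds, and the finite set involved, can be computed from $\varphi$.
\end{itemize}
\end{theorem}

\subsection{The decidable fragments}

Fix a purely universal $\varphi$ as in Theorem~\ref{thm:spec}, and the
corresponding mode. Let $n\ge1$ bound the sorts of its terms, and let $k\ge1$
bound the lengths of its enumerations. We count $X_1,\dots,X_s$ among its free
variables.

\begin{lemma}\label{lem:ext}
Let $S'\subseteq S$, and let $\mathcal Y$ be a finite family of subsets of $S$.
Suppose that each Venn region of $\mathcal Y$ is contained in $S'$ or has more
than $k$ points in $S'$. Then there is $h:\pow(S')\to\pow(S)$ that preserves
$\emptyset$, the full set, and $\cap$, with $h(Y)\cap S'=Y$ for all $Y$ and
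$h(X\cap S')=X$ for $X\in\mathcal Y$. In the Boolean mode $h$ preserves
complements. In the meet mode $h(Y)=Y$ whenever $|Y|\le k$.
\end{lemma}
\begin{proof}
In the Boolean mode, take inverse images under a retraction $S\to S'$ that keeps
each point in its region. In the meet mode, let $h(Y)$ be the union of $Y$ and
of all regions $R\not\subseteq S'$ with $R\cap S'\subseteq Y$.\qed
\end{proof}

\begin{lemma}\label{lem:cover}
From a shape and a number $m$ one can compute $a>k$ with the following property.
Let $T$ be a pure tower with base $Z$, and let $a'$ be an integer with
$a\le a'\le|Z|$. Then any $m$ elements of $T$ lie in the image of an embedding of
the pure tower with base $[a']$.
\end{lemma}
\begin{proof}
We define $E_j\subseteq T_j$ downwards. Let $E_n$ consist of the given elements
of level $n$. Let $\mathcal Y_j$ be the family of slices of members of $E_{j+1}$.
Let $E_j$ consist of the given elements of level $j$ and of $k+1$ points from
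each Venn region of $\mathcal Y_j$, or the whole region if it has fewer points.
The size of $E_0$ has a computable bound $a>k$.

Choose the injection of bases so that the image contains $E_0$. Once the image
at level $j$ contains $E_j$, apply Lemma~\ref{lem:ext} to this image and to
$\mathcal Y_j$. This extends the embedding to level $j+1$, with $E_{j+1}$ in its
image. Condition (E3) holds because the source is pure.\qed
\end{proof}

If all $K_j$ are empty and all $I_j$ are singletons, pure towers are just the
hierarchies $V_0,\dots,V_n$. Embeddings then preserve the operators of the mode,
and preserve and reflect $\in$, $=$, $\subseteq$. Cover the values of the free
set and individual variables, and pull back the relations. Since universal
formulae pass to substructures, we obtain the following.

\begin{lemma}\label{lem:small}
One can compute $a$ such that, if $\varphi$ has a model with domain $D$, then it
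has one of each finite size $a'$ with $a\le a'\le|D|$. In particular,
satisfiability coincides with finite satisfiability and is decidable.
\end{lemma}

We next interpret $\varphi$ in arbitrary towers. A \emph{plan} is a shape of
height $n$, together with a constant in $K_j$ for each free variable of sort $j$,
such that:
\begin{itemize}
\item[-] each Venn region of $K_{j+1}$ in $K_j\sqcup I_j$ that meets $I_j$ has
more than $k$ points in $K_j$;
\item[-] the constants assigned to $X_1,\dots,X_s$ all meet $I_0$.
\end{itemize}
An \emph{expansion} of a tower $T$ of this shape consists of relations on the
sets $T_j$, one for each relation variable of $\varphi$, and of \emph{selectors}
$\sigma_j:T_j\setminus K_j\to I_j$, for $j<n$, with $\sigma_0(i,z)=i$. Define
injections $\iota:T_j\to P_j$ by $\iota(c)=c$ for constants and
$\iota(x)=(\sigma_j(x),x)$ otherwise. Read $x\in X$ as $\iota(x)\in X$, and
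$\{x_1,\dots,x_l\}$ as $\{\iota(x_1),\dots,\iota(x_l)\}$. Inclusion and the
Boolean operators keep their meaning in $\pow(P_j)$.

An expansion of $T$ pulls back along any embedding $f:A\to T$. By (E1) and (E2),
$f$ then becomes an embedding of first-order structures for the language of the
mode. For enumerations, note that all their slices are small. So pull-backs of
expansions satisfying $\varphi$ also satisfy $\varphi$. Call a tower \emph{good}
if it has an expansion satisfying $\varphi$.

\begin{lemma}\label{lem:plan}
Suppose that $\varphi$ has a sequence of finite models in which the sizes of
$X_1,\dots,X_s$ tend to infinity. Then, for some plan, all finite towers are
good.
\end{lemma}
\begin{proof}
In each model we define sets $K_j\subseteq V_j$ of bounded size, going downwards
and passing to subsequences. Let $K_n$ consist of the values of the free
variables of sort $n$. Given $K_{j+1}$, arrange that its size is constant,
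enumerate it, and arrange that the size of each of its Venn regions is constant
or tends to infinity. Let $I_j$ index the regions of the second kind. There is
at least one, since $|V_j|$ tends to infinity. Let $K_j$ consist of the values of
the free variables of sort $j$, all points of the bounded regions, and $k+1$
points of each other region.

On a further subsequence, the memberships between the enumerated sets $K_j$, and
the positions of the free variables in them, are constant. Describe each member
of $K_{j+1}$ by the constants and the unbounded regions that it contains. This
gives a plan.

Let $T$ be a finite tower for this plan, and take a model far enough along the
sequence. We build selectors and injections $g_j:T_j\to V_j$ that fix constants.
Let $g_0$ send $\{i\}\times Z$ into region $i$, avoiding $K_0$. Given $g_j$ and
$x\notin K_j$, the point $g_j(x)$ lies in an unbounded region; let $\sigma_j(x)$
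be its index. Extend the map $\iota(x)\mapsto g_j(x)$ to an injection
$\gamma:P_j\to V_j$ that sends $\{i\}\times S_j$ into region $i$. Take $h$ from
Lemma~\ref{lem:ext} for $\gamma[P_j]\subseteq V_j$ and $K_{j+1}$, and put
$g_{j+1}(X)=h(\gamma[X])$.

This map fixes constants, because $\gamma[c]=c\cap\gamma[P_j]$. Together, the
$g_j$ preserve the operators of the mode, and preserve and reflect membership and
inclusion. Pulling back the relations shows that $T$ is good.\qed
\end{proof}

\begin{lemma}\label{lem:test}
From a plan one can compute a finite \emph{test tower} $C$ such that, if $C$ is
good, then every pure tower with infinite base is good.
\end{lemma}
\begin{proof}
Let $m\ge1$ bound the number of quantified variables of $\varphi$ and the arities
of its relation variables. Take $a$ from Lemma~\ref{lem:cover} for $m$. Take $a'$
from the same lemma for twice the number of elements of the pure tower with base
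$[a]$. Let $\mathcal A$ and $\mathcal A'$ be the finite sets of all orderings of
the pure towers with bases $[a]$ and $[a']$.

Some finite ordered tower $B$ receives an ordered embedding from every member of
$\mathcal A\cup\mathcal A'$. Indeed, take a large base and, in each layer, many
anonymous points whose singletons come first. Then use Lemma~\ref{lem:points}(b),
assigning the letters of the source, in order, to the first anonymous points.

Apply Theorem~\ref{thm:ramsey} successively for each $A\in\mathcal A$, with the
expansions of $A$ as colours. We obtain a finite ordered $C$ with this property:
every expansion of $C$ pulls back along some ordered embedding to an expansion
$\mathfrak B$ of $B$ such that, for each $A\in\mathcal A$, all members of
$\Emb(A,B)$ pull $\mathfrak B$ back to the same expansion $\mathfrak X_A$. The
property can be checked for each finite $C$, so $C$ can be found by search. If
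$C$ is good, we obtain expansions $\mathfrak X_A$ that satisfy $\varphi$.

Let $T$ be pure with infinite base. Well-order its base and its letters. For each
$A\in\mathcal A$ and $f\in\Emb(A,T)$, copy $\mathfrak X_A$ onto the image of $f$.
We check that any two copies, given by $f_i:A^i\to T$ for $i=1,2$, agree where
both are defined.

By Lemma~\ref{lem:cover}, both images lie in the image of some $u\in\Emb(A',T)$,
where $A'\in\mathcal A'$ carries the induced ordering. The maps $v_i=u^{-1}f_i$
are defined on bases and on slices. They inherit (E1) and (E2), and satisfy (E3)
because $A^i$ is pure. They are ordered because $u$ and $uv_i$ are. Take
$w\in\Emb(A',B)$. Then $\mathfrak X_{A^i}$ is the pull-back of $\mathfrak B$
along $wv_i$. So both copies are restrictions of a single expansion on the image
of $u$.

Any $m$ elements of $T$ lie in one of the copies. Hence the copies define an
expansion of $T$, and every instance of the matrix of $\varphi$ holds in it.\qed
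\end{proof}

\begin{lemma}\label{lem:standard}
Suppose that, for some plan, a pure tower $T$ with infinite base $Z$ is good.
Then $\varphi$ has a model in which the domain and $X_1,\dots,X_s$ have size
$|Z|$.
\end{lemma}
\begin{proof}
Fix an expansion satisfying $\varphi$, and put $D=T_0$. We build injections
$g_j:V_j\to T_j$ whose images contain $K_j$, starting with the identity. Given
$g_j$, the set $S'=\iota g_j[V_j]\subseteq P_j$ contains $K_j$. By the definition
of a plan, Lemma~\ref{lem:ext} applies to $S'$ and $K_{j+1}$. Put
$g_{j+1}(X)=h(\iota g_j[X])$. Its image contains $K_{j+1}$.

These maps preserve the operators of the mode, and preserve and reflect
membership and inclusion. Pulling back constants and relations gives a model of
$\varphi$. The constant assigned to $X_l$ contains some $i\in I_0$, so the value
of $X_l$ contains $\{i\}\times Z$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:spec}]
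(a) Let $\varphi_d$ add to $\varphi$, with fresh free variables, the requirement
that each $X_l$ has at least $d$ elements. Consider these statements:
\begin{enumerate}
\item $\varphi$ has a model in which all $X_l$ are infinite;
\item every $\varphi_d$ is satisfiable;
\item some plan has a good test tower;
\item for each infinite $\kappa$, there is a model of $\varphi$ in which the
domain and all $X_l$ have size $\kappa$.
\end{enumerate}
Clearly $4\Rightarrow1\Rightarrow2$. Lemmas~\ref{lem:small} and~\ref{lem:plan}
give $2\Rightarrow3$, and Lemmas~\ref{lem:test} and~\ref{lem:standard} give
$3\Rightarrow4$. Search in parallel for a plan with a good test tower and for an
unsatisfiable $\varphi_d$. Each individual test is effective, and exactly one of
the searches succeeds.

(b) Apply (a) with a single fresh variable $X_1$. If the first search succeeds,
the spectrum contains all infinite cardinals and, by Lemma~\ref{lem:small}, all
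integers from a computable point on. If the second succeeds, all models have size
less than the number $d$ found. In both cases the finitely many remaining sizes
can be tested directly.\qed
\end{proof}

\subsection{The undecidable fragments}

Suppose that $\Op$ is contained in neither of the two sets in
Theorem~\ref{thm:dich}. Then it contains one of $\bigcup$, $\pow$, $\bigcap$,
$\times$, or it contains $\enum$ together with $\cup$ or $\setminus$. So the next
two lemmas complete the proof of that theorem. Their formulae use sorts at
most~$3$.

\begin{lemma}
If $\Op$ contains one of $\bigcup$, $\pow$, $\bigcap$, $\times$, then all three
problems are undecidable.
\end{lemma}
\begin{proof}
Satisfiability and finite satisfiability are undecidable for relational
first-order sentences $\alpha=\forall x\exists y\forall z\,\vartheta$ without
equality, with $\vartheta$ quantifier-free \cite[Section 3.1]{BGG}. Treat the
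predicates of $\alpha$ as relation variables on sort $0$, and start with
\[
(\forall x)(x\in C_0\leftrightarrow x\notin C_1)\ \wedge\
(\forall x,y,z)(\langle x,y\rangle\in E\to\vartheta).
\]
For each of $(C,C')=(C_0,C_1)$ and $(C,C')=(C_1,C_0)$, we add a formula with a
fresh variable $F$. Let $\eta$ stand for
$x\in C\wedge y\in C'\to\langle x,y\rangle\in E$. With $\bigcup$, the formula is
\begin{gather*}
C\subseteq\textstyle\bigcup F\ \wedge\ (\forall Y)(Y\in F\to Y\not\subseteq C)\\
{}\wedge\ (\forall Y,x,y)(Y\in F\wedge x\in Y\wedge y\in Y\to\eta).
\end{gather*}
With $\pow$, replace its first conjunct by the equivalent formula
$(\forall X)(F\subseteq\pow(X)\to C\subseteq X)$. With $\bigcap$, use
\begin{gather*}
(\forall x)(x\in C\to x\notin\textstyle\bigcap F)\ \wedge\
(\forall Y)(Y\in F\to C'\not\subseteq Y)\\
{}\wedge\ (\forall Y,x,y)(Y\in F\wedge x\notin Y\wedge y\notin Y\to\eta).
\end{gather*}
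With $\times$, use
\begin{gather*}
F\subseteq C\times C'\ \wedge\
(\forall X)(F\subseteq X\times C'\to C\subseteq X)\\
{}\wedge\ (\forall Q,Y,x,y)(Q\in F\wedge Y\in Q\wedge x\in Y\wedge y\in Y\to\eta).
\end{gather*}
Each of these implies that every $x\in C$ has an $E$-successor in $C'$. So a
model of the whole formula gives a model of $\alpha$ on the same domain.

Conversely, let $M$ be a model of $\alpha$. Pull its relations back to
$M\times\{0,1\}$, or to $M\times\mathbb N$ if an infinite domain is wanted.
Define $C_0,C_1$ by the parity of the second coordinate, and define $E$ by
$\forall z\,\vartheta$. Consider the pairs $(x,y)\in E$ with $x\in C$ and
$y\in C'$. Let $F$ consist of the corresponding sets $\{x,y\}$ in the first two
cases, of their complements in the third, and of the Kuratowski pairs in the
fourth. All conjuncts then hold.\qed
\end{proof}

\begin{lemma}
If singletons and one of $\cup$, $\setminus$ are available, then all three
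problems are undecidable.
\end{lemma}
\begin{proof}
Let $\delta$ be $x\notin X\wedge X'=X\cup\{x\}$ or
$x\in X'\wedge X=X'\setminus\{x\}$, according to the operator available.
Consider deterministic two-counter machines started with zero counters. They
simulate Turing machines \cite{Minsky}, so no decidable set separates those that
accept from those that reject.

Given a machine, take free variables $O,U$ of sort $1$ and a relation variable
$R_r$ of type $(1,1)$ for each state $r$. Require
$(\forall x)(x\notin O\wedge x\in U)$. Require that $\langle O,O\rangle$ lies in
the relation of the initial state, and that the relation of the rejecting state
is empty. For each state $r$, add the universal closure of
\[
\langle X,Y\rangle\in R_r\to X\ne U\wedge Y\ne U.
\]
If $r$ increments the first counter and goes to $r'$, add that of
\[
\langle X,Y\rangle\in R_r\wedge\delta\to\langle X',Y\rangle\in R_{r'}.
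\]
If $r$ decrements it and goes to $r'$, or goes to $r''$ on zero, add those of
\[
\langle X',Y\rangle\in R_r\wedge\delta\to\langle X,Y\rangle\in R_{r'},\qquad
\langle O,Y\rangle\in R_r\to\langle O,Y\rangle\in R_{r''}.
\]
The variables $O,U$ stay free, and the second counter is treated in the same way.

In any model, each configuration $(r,a,b)$ of the run is represented by a pair in
$R_r$ of sets of sizes $a$ and $b$. This follows by induction, since the
conditions $X\ne U$ and $Y\ne U$ leave room for increments. So a rejecting
machine gives a formula with no model. For an accepting machine, take any domain
larger than all counter values of the run, and let $R_r$ consist of all pairs
that represent its configurations in state $r$. This gives both finite and
infinite models.\qed
\end{proof}

\subsection{Rules and metamodelling over infinite datatypes}

We use the syntax and semantics of \dl\ and of SWRL rules given in \cite{CLNS}.
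In particular, a datatype map has finitely many pairwise disjoint datatypes, and
its facets are unary predicates. Call it \emph{effective} if its datatypes are
countable and one can compute the cardinality of every Boolean combination,
inside a datatype, of facets and singletons of constants.

A \emph{higher-order knowledge base} consists of a \dl-knowledge base, finitely
many SWRL rules, and one formula of $\LQS(\cup,\cap,\setminus)$ or of
$\LQS(\cap,\enum)$. The formula is read over the union of the abstract domain and
the data domain. It may use individual names and datatype constants at sort $0$,
concept names and data ranges at sort $1$, and role names as relation variables.
Its other free variables serve as meta-concepts and meta-roles. For example,
\begin{multline*}
(\forall X,Y,Z)\bigl(\langle X,Y\rangle\in\mathit{RarerThan}\wedge
Z\subseteq X\cap Y\\
\to\langle X\setminus Z,Y\setminus Z\rangle\in\mathit{RarerThan}\bigr)
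\end{multline*}
constrains a meta-role on all sets, whether or not they have names.

\begin{corollary}
Over an effective datatype map, consistency of higher-order knowledge bases is
decidable.
\end{corollary}
\begin{proof}
Each \dl-statement and each SWRL rule is a universal first-order sentence about
individuals and data values. Relativize its quantifiers to two variables of
sort $1$ that partition the domain into nonempty parts. Add the universal
constraints that give each name its type. No operators are needed for this.

Consider all the datatypes, together with the facets and the singletons of
constants occurring in the input. Represent them by variables of sort $1$. State
that the datatypes are disjoint sets of data values, and that each facet and
constant lies in its datatype. For each Boolean atom of this family inside a
datatype, define a new variable by a universal formula, and compute the true
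cardinality of the atom. A finite cardinality can be imposed with fresh free
variables of sort $0$ and one universal quantifier. Let $X_1,\dots,X_s$ denote
the infinite atoms.

If the knowledge base is consistent, the resulting formula has a model in which
all $X_l$ are infinite. Conversely, if there is such a model, then by
Theorem~\ref{thm:spec}(a) there is one in which all $X_l$ are countably infinite.
Every atom then has its true cardinality, so its elements can be renamed to the
actual data values. Thus Theorem~\ref{thm:spec}(a) decides consistency, or
Lemma~\ref{lem:small} does if $s=0$.\qed
\end{proof}

\section{Conclusions and Future Work}\label{concl}

Among the eight operators considered, universal quantification at all levels of
stratified set theory is compatible with exactly two maximal combinations: the
Boolean operators, and intersection with finite enumerations. For both, Ramsey's
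description of the spectra of universal sentences remains true and effective.
This gives a decision procedure for ontologies that combine rules,
metamodelling, and effective infinite datatypes.

Our procedure for infinite domains relies on search, and we have not determined
its complexity. It also remains to see whether the restricted nesting of
quantifiers allowed in \flqsr\ can be added over infinite domains, and whether
Theorem~\ref{thm:spec}(a) extends to variables of sort greater than~$1$.

\end{document}
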